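\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathcal{E}_Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of an Unknown Alternative in Sequential One-Sided Testing of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-sided sequential tests of the hypothesis that a trajectory
on $m$ states has a known transition matrix $P$. Available guarantees on
the expected stopping time under an alternative $Q$ are asymptotic, or
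contain constants that depend on the two chains. We compare instead with
$T$, the expected stopping time, from the worst initial state, of the best
level-$\alpha$ test that is told $Q$.

Let $L=\log(1/\alpha)$ and $B=L+\log\log(T+e^e)$. We construct a test that
does not know $Q$ and whose expected stopping time is of order
$T(B+m\sqrt B)/L$, and we prove a matching minimax lower bound. The upper
bound holds if $\alpha$ is fixed, or the likelihood ratios are bounded by a
constant, or $L\ge\log^3(em)$. In all other cases it loses at most a factor
of order $\sqrt{\log m}$. Neither chain has to be ergodic, and no mixing
time appears. When $L$ exceeds a constant multiple of $m^2+\log\log T$, the
same test stops within $(2+O(\sqrt\alpha))T$ samples on average, and the
constant $2$ is optimal.
\end{abstract}

\section{Introduction}
A monitor attached to a system with memory, such as a communication link,
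should stay silent while the system follows its specification and raise an
alarm quickly when it does not. The form of a fault is rarely known in
advance. Faults also need not be statistically convenient: a faulty system
may lock into a few states, or drift through a sequence of regimes without
reaching equilibrium before the alarm is due.

Fields, Javidi and Shekhar~\cite{FJS} model this task as a one-sided test
of a known Markov chain $P$ against all others. Their main theorem bounds
the expected stopping time of a plug-in likelihood ratio test by
\begin{equation}\label{eq:FJS}
O\Big(\frac1D\log\frac1{\alpha D}\Big),\qquad D=D_M(Q\|P),
\end{equation}
for ergodic $Q$ with bounded likelihood ratios. The constant in
\eqref{eq:FJS} absorbs a factor of order $m^2$ and a term that depends on
how $Q$ mixes.

In this paper we ask how much longer a test must run because it does not
know $Q$, and we answer with universal constants. At a fixed level the
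optimal factor is $\Theta(m\sqrt{\log\log T}+\log\log T)$, where $T$ is the
time needed with knowledge of $Q$. Compared with \eqref{eq:FJS}, $m^2$
becomes $m$, the logarithm becomes an iterated logarithm, and both
assumptions on $Q$ disappear.

\subsection{Notation}
$P$ and $Q$ are arbitrary stochastic matrices on $[m]$, $m\ge2$. The laws
of the two chains started at $X_0=x$ are $\PP_x$ and $\QQ_x$, and $x$ is
dropped when it is arbitrary. An \emph{edge} is a pair $e=(i,j)$, possibly
with $i=j$. Edges with $P_e=Q_e=0$ play no role. We set
$r_e=Q_e/P_e\in[0,\infty]$, $r_{\max}=\max_er_e$ and
$\Lambda_t=\sum_{s\le t}\log r_{X_{s-1}X_s}$. If $Q$ is ergodic with
stationary law $\pi$, then
$D_M(Q\|P)=\sum_i\pi_iD(Q_{i\cdot}\|P_{i\cdot})$. Throughout,
\[
L=\log(1/\alpha)\ge1,\qquad \ell(t)=\log\log(t+e^e),\qquad
\kl(N,u)=N\log(N/u)-N+u .
\]
The letters $c,C$ denote positive universal constants that may change from
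line to line. Constants with a subscript are fixed.

\section{Problem Setup}
\subsection{Problem Formulation}
The tester knows $P$ and $\alpha$, observes $X_0,X_1,\ldots$, and stops only
to reject the hypothesis that the transition matrix is $P$.

\begin{definition}
A \emph{level-$\alpha$ test} is a possibly randomized stopping time
$\tau\ge1$ with $\PP_x(\tau<\infty)\le\alpha$ for all $x$. Its cost under
$Q$ is $\EQ(\tau)=\max_x\E_{\QQ_x}[\tau]$. The \emph{oracle time} $T(Q)$ is
the infimum of $\EQ(\tau)$ over all level-$\alpha$ tests.
\end{definition}

The infimum includes tests designed for $Q$, among them Wald's sequential
probability ratio test (SPRT)~\cite{Wald}. We seek one test for which
$\EQ(\tau)/T(Q)$ is small for every $Q$ with $T(Q)<\infty$. Such a test has
power one against all of these alternatives.

\subsection{Related Work}
The closest work after \cite{FJS} is that of Sethi et al.~\cite{Sethi}. For
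each fixed ergodic $Q$ they show that the optimal expected stopping time is
$(1+o(1))L/D$ as $\alpha\to0$. They also treat composite nulls, which we do
not. Their upper bound says nothing at a given $\alpha$, and their threshold
exceeds $L$ by a term that grows like $m^2\log t$. Our test keeps their
first-order optimality for a simple null (Remark~\ref{rem:D}).

For independent data, the iterated logarithm goes back to
Farrell~\cite{Farrell} and to Robbins and Siegmund~\cite{RS}; see
\cite{ARR} for general versions. The square-root dependence on the number
of parameters comes from distribution testing~\cite{Paninski,DGPP}. Fawzi
et al.~\cite{Fawzi} combine the two effects for independent samples under
total variation separation. Our lower bound adapts Paninski's perturbations
and Farrell's argument in the same spirit. Blanc, Canonne and
Waingarten~\cite{BCW} give a competitive analysis of uniformity testing,
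against an oracle that knows the alternative up to relabeling.

Fixed-length identity tests for Markov chains require a prescribed
separation. The bounds of \cite{WK} involve the mixing time and stationary
law of the null, and those of \cite{DDG,CB,FW} assume symmetry or
reversibility. Iterated-logarithm thresholds for likelihood ratios are known
with chain-dependent constants~\cite{vH}, and under adaptive sampling with
one iterated logarithm for each sampled distribution~\cite{KK}.
Poissonization, doubling, mixture martingales and peeling~\cite{GC} are
standard tools, and the plug-in structure of our statistic $W$ follows
\cite{FJS}.

\section{Theoretical Results}
\subsection{General Approach}
Learning $Q$ costs about $m^2$ nats, so a faster test must reject before it
has learned $Q$. We use an estimator that moves only a small fraction of the
way from $P$ toward the data. The difficulty is that a chain which does not
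mix keeps entering new states, where any estimator is noisy. We therefore
admit new states through a queue and test the waiting states separately.

\emph{Continuous time.} The tester inserts independent $\mathrm{Exp}(1)$
holding times between observations, and counts self-transitions as jumps.
Time is divided into stages. A stage with parameters $n>0$ and $b\ge1$ lasts
$2n$ time units, and all the following quantities are measured from its
start. Let $\theta_i(t)$ be the time spent in $i$, let $N_e(t)$ count the
jumps along $e=(i,j)$, and put
\[
u_e(t)=P_e\theta_i(t),\qquad \mu_e(t)=Q_e\theta_i(t).
\]
Under $\QQ$ we may write $N_e(t)=\Pi_e(\mu_e(t))$ with independent unit-rate
Poisson processes $\Pi_e$, and under $\PP$ likewise with $u_e$. Set
$\eps=(m/\sqrt b+10^4)^{-1}$ and $I_0=b+m\sqrt b$, so that
\begin{equation}\label{eq:eps}
1/\eps\le Cm,\qquad \eps m^2+b/\eps\le CI_0 .
\end{equation}

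\emph{Queue.} Let $f_i$ be the time of the first visit to $i$, and let $k_i$
be the rank of $i$ in the order of first visits. Put $\delta=n/(32m)$. The
initial state is released at time $s_i=\delta$. Every later state is
released at $s_i=\max(f_i,s_{i'})+\delta$, where $i'$ has the preceding
rank. Thus $s_i$ is known at time $f_i$, and
$|s_i-s_j|\ge\delta|k_i-k_j|$.

\emph{Plug-in likelihood ratio.} Define
\[
z_e(t)=\min\Big\{1,\ \eps\,\frac{N_e(t-)-u_e(t)}{u_e(t)+\eps}\Big\},\qquad
\log W=\sum_{e=(i,j)}\int_{s_i\wedge n}^n\big[\log(1+z_e)\,dN_e-z_e\,du_e\big].
\]

\emph{Unlikely transitions.} Define
\[
S=\sum_e\Big[N_e(n)\log^+\frac{\eps N_e(n)}{6u_e(n)}
+\int_0^n\log^+\frac{\eps}{u_e}\,dN_e\Big].
\]

\emph{New states.} Each $i$ with $f_i\le n$ has the following
\emph{channels}. Every edge $(i,j)$ with $|k_i-k_j|\le\sqrt b$ is a channel
by itself, and the edges $(i,j)$ with $k_j<k_i-\sqrt b$ together form one
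pooled channel. A channel is open from the moment all its endpoints have
been visited until time $f_i+n$. There are at most $4m\sqrt b$ channels. For
a channel $\gamma$, let $N_\gamma$ and $u_\gamma$ be the total increments of
$N_e$ and $u_e$, $e\in\gamma$, while it is open. Define
\[
U=\sum_{i,j}u_{ij}(f_j\wedge2n),\qquad V=U+\sum_\gamma\kl(N_\gamma,u_\gamma).
\]
The stage \emph{rejects}, at its end, if $\log W\ge b$, or
$S\ge4(\eps m^2+b)$, or $V\ge C_2I_0$.

\emph{Boundary.} In discrete time, let $\hat\Lambda_t$ be the maximum of
$\Lambda_t$ over all transition matrices $Q$, and set
\[
\beta(t)=y+C_1m^2\log(2+y/m^2),\qquad y=L+\ell(t).
\]

\begin{algo}\label{alg}
Run stages $k=1,2,\ldots$ consecutively, with $n_k=2^k(1+m/\sqrt L)$ and
$b_k=L+\log(10k(k+1))$. Stop when a stage rejects or when
$\hat\Lambda_t\ge\beta(t)$. Let $\tau$ be the number of transitions observed
by then, or $1$ if there were none.
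\end{algo}

The next two lemmas are proved in the Appendix. Put
\[
\lambda=\min\{L,\log(em),\log(er_{\max})\},\qquad
\Delta=m\lambda\log\frac{eL}{\lambda},\qquad
\rho(b)=\frac{b+m\sqrt b+\Delta}{L}.
\]

\begin{lemma}\label{lem:null}
For suitable universal $C_1,C_2$, every $P$ and every initial state:
(a) $\PP(\exists t\ge1:\hat\Lambda_t\ge\beta(t))\le\alpha/2$;
(b) under $\PP$, a stage rejects with probability at most $5e^{-b}$.
\end{lemma}

\begin{lemma}\label{lem:power}
There is a universal $C_3$ such that, if $b\ge L$ and
$n\ge C_3T(Q)\rho(b)$, then under $\QQ$ a stage rejects with probability at
least $3/4$ from every initial state.
\end{lemma}

\subsection{Markov Case}
\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} has level $\alpha$. For every $Q$ with $T=T(Q)<\infty$,
and with $B=L+\ell(T)$,
\[
\EQ(\tau)\le C\,T\;\frac{B+m\sqrt B+\Delta}{L}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:null}, the type-1 error is at most
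$\alpha/2+\sum_k5e^{-b_k}=\alpha$.

Let $\rho_0=1+m/\sqrt L$. Since $\Delta\le mL$, we have
$\rho_0\le\rho(B)\le C\rho_0B$. Let $k_0\ge1$ be the first index with
$n_{k_0}\ge T\rho(B)$. Then $n_{k_0}\le2T\rho(B)$ and
$k_0\le C+\log_2(TB)$. Hence $b_{k_0+j}\le C(1+j)B$ and
$\rho(b_{k_0+j})\le C(1+j)\rho(B)$, while $n_{k_0+j}\ge2^jT\rho(B)$. So
Lemma~\ref{lem:power} applies to stage $k_0+j$, conditionally on the past,
for all $j$ above a universal constant. The expected total duration is
therefore at most $Cn_{k_0}\sum_{j\ge0}2^j4^{-j}$. Transitions arrive at
rate one, so their expected number equals the expected duration.
\end{proof}

\begin{remark}\label{rem:tight}
We always have $\Delta\le2m\sqrt{\lambda L}$, and $\Delta\le Cm\sqrt L$ if
$L\ge\lambda^3$. So $\Delta$ is absorbed by $m\sqrt B$ when $\alpha$ is
fixed, when $r_{\max}$ is bounded by a constant, or when $L\ge\log^3(em)$.
In these cases Theorem~\ref{thm:lower} shows that the bound has the optimal
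order. In the remaining cases the two theorems differ by a factor of at most
$C\sqrt{\log(em)}$, which we have not removed.
\end{remark}

For small $\alpha$ the best uniform constant can be identified.

\begin{theorem}\label{thm:two}
If $L\ge C(m^2+\ell(T(Q)))$, then Algorithm~\ref{alg} satisfies
$\EQ(\tau)\le(2+C\sqrt\alpha)\,T(Q)$. Conversely, for every $m$ and
$\alpha\le1/m$ there is a $P$ such that every level-$\alpha$ test has cost
at least $2-1/(m-1)$ under some $Q$ with $T(Q)=1$.
\end{theorem}

\begin{proof}
Take a level-$\alpha$ test of cost $\tilde T\le2T(Q)$. Let $\sigma_k$ be the
time at which $k$ consecutive runs of it have finished, so that
$\PP(\sigma_k<\infty)\le e^{-kL}$. Put $t_k=\tilde Te^{kL/2}$. Since
$\ell(t_k)\le\ell(\tilde T)+\log(1+kL)$, the hypothesis gives
$\beta(t_k)\le3kL/4$ for $k\ge2$. We have $\hat\Lambda_t\ge\Lambda_t$, so
Markov's inequality and \eqref{eq:com} give, for $k\ge2$,
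\[
\QQ(\tau>\sigma_k)\le\QQ(\sigma_k>t_k)+\QQ\big(\Lambda_{\sigma_k}<\beta(t_k)\big)
\le ke^{-kL/2}+e^{-kL/4}.
\]
By the strong Markov property,
$\E_\QQ\tau\le\tilde T\sum_{k\ge0}\QQ(\tau>\sigma_k)\le(2+C\sqrt\alpha)\tilde T$.
Now let $\tilde T$ approach $T(Q)$.

For the converse, let $P_{ij}=\alpha$ for all $i$ and all $j<m$. For $j<m$,
the chain that always jumps to $j$ has oracle time $1$. Given a test and an
initial state, let $p_j$ be the probability of stopping at time $1$ when
$X_1=j$. The level constraint gives $\sum_{j<m}p_j\le1$, so some
$p_j\le1/(m-1)$. The cost under that chain is at least $2-p_j$.
\end{proof}

\begin{remark}\label{rem:D}
To express these results through $D=D_M(Q\|P)>0$, let $Q$ be ergodic with
$r_{\max}<\infty$. Let $\psi$ solve
$(\psi-Q\psi)(i)=D(Q_{i\cdot}\|P_{i\cdot})-D$, and put
$K_Q=\log r_{\max}+\max\psi-\min\psi$. The process $\Lambda_t-tD+\psi(X_t)$
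is a $\QQ$-martingale; this is the form of Wald's identity~\cite{Mou} used
in \cite{FJS}. Optional stopping for the SPRT gives $T(Q)\le(L+K_Q)/D$.

Also $\tau\le\sigma=\inf\{t:\Lambda_t\ge\beta(t)\}$. Optional stopping at
$\sigma\wedge t$ and concavity of $\beta$ give
$D\,\E\sigma\le\beta(\E\sigma)+K_Q$ with $\E\sigma<\infty$. Hence
$\EQ(\tau)\le(1+o(1))L/D$ as $\alpha\to0$. For fixed $\alpha$ and ergodic
$P$, the constant $K_Q$ stays bounded as $Q\to P$, and so
$\EQ(\tau)\le(1+o(1))D^{-1}\log\log(1/D)$.
\end{remark}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $m\ge3$, $P_{ij}=1/m$, $T_0\ge CL$ and $B_0=L+\ell(T_0)$. For every
level-$\alpha$ test $\tau$ there is a $Q$ with $\frac12\le r_e\le\frac32$
for all $e$, with $T(Q)\le T_0$, and with
\[
\EQ(\tau)\ge c\,T(Q)\,\frac{B_0+m\sqrt{B_0}}{L}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor m/3\rfloor$. Fix a set $A$ of $k$ states and $k$ disjoint
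pairs of states outside $A$, and start the chain outside $A$. Given
$\eta\le1/2$ and a sign $s$ for each $i\in A$ and each pair $(j,j')$, put
$Q_{ij}=(1+s\eta)/m$ and $Q_{ij'}=(1-s\eta)/m$. All other entries equal
$1/m$. Two consecutive steps increase $\Lambda$ by at most $1$. In
conditional mean they increase it by at least $c\eta^2$, because the first
step lands in $A$ with probability $k/m\ge1/5$. The SPRT inspected at even
times therefore gives $T(Q)\le C_4L/\eta^2$.

Let $\bar\QQ_\eta$ be the mixture over uniform signs, and let $Z_n$ be its
likelihood ratio with respect to $\PP$ at time $n$. Under $\PP$ the states
are i.i.d. Condition on which of them lie in $A$ and which lie in the union
of the pairs. The transitions from the first set to the second then use
disjoint observations, so they are independent and uniform. Expanding
$Z_n^2$ over two independent sign arrays, each such transition contributes a
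factor $1+\eta^2\bar s$, where $\bar s$ is the mean of the $k^2$ products of
signs. Thus, with $x=n\eta^2/k$,
\begin{equation}\label{eq:second}
\log\E_\PP Z_n^2\le\log\E e^{n\eta^2|\bar s|}\le\min\{n\eta^2,\ x^2/2+2x\}.
\end{equation}
The last bound uses $\E e^{xk|\bar s|}\le2e^{x^2/2}$ for $x\ge1$, and
Jensen's inequality for $x<1$.

Let $\eta_l^2=B_0^{-l}/4$, and let $l=0,\ldots,K-1$ be the indices with
$C_4L/\eta_l^2\le T_0$. Put $n_l=(B_0+k\sqrt{B_0})/(200\eta_l^2)$ and
$n_{-1}=0$. It suffices to find $l$ and signs with $\E_\QQ\tau>n_l/4$.

Suppose there are none. Then $\bar\QQ_{\eta_l}(\tau\le n_l)\ge3/4$. For
$\eta=\eta_l$ and $n\le n_{l-1}$ we have $x\le0.01$, so by \eqref{eq:second}
the total variation distance from $\PP$ is below $0.1$. Hence
$\bar\QQ_{\eta_l}(\tau\le n_{l-1})\le1/2$. For $n\le n_l$ the right side of
\eqref{eq:second} is at most $0.03B_0$: use its first term if
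$k\le\sqrt{B_0}$ and its second otherwise. By Cauchy--Schwarz,
\[
\PP(n_{l-1}<\tau\le n_l)\ge e^{-0.03B_0}/16 .
\]
These events are disjoint, so $L+\log K\le0.03B_0+\log16$. On the other
hand,
\[
K\ge\frac{\log(T_0/(4C_4L))}{\log B_0}\ge\frac{\log T_0}{(1+\log(4C_4L))\log B_0},
\]
so $L+\log K\ge B_0-2\log B_0-C$. This is a contradiction once $B_0$ exceeds
a universal constant, which $T_0\ge CL$ ensures.
\end{proof}

\subsection{Estimators}
The statistic $W$ estimates the rate of $e$ by $P_e(1+z_e)$. This estimator
is inconsistent, so the regret analysis of \cite{FJS} does not apply. The
next lemma takes its place: the estimator gains a fraction of order $\eps$
of the signal and pays only order $\eps^2$ per parameter.

Let $r_0=512$, fix $\bl\in[r_0,1/\eps]$, and define
\[
\chi_e=\frac{(\mu_e-u_e)^2}{u_e+\eps+\mu_e/\bl},\qquad
H=\sum_{e=(i,j)}\int_{s_i\wedge n}^n\chi_e\,\frac{d\theta_i}{\theta_i}.
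\]

\begin{lemma}\label{lem:est}
With $\QQ$-probability at least $0.98$,
$\ \log W\ge c\eps H-C(\eps m\bl+\eps^2m^2+1)$.
\end{lemma}

\begin{proof}
Put $g_e=\mu_ez_e/(1+z_e)-u_ez_e$ and
$\Gamma=\sum_e\int_{s_i\wedge n}^ng_e\,d\theta_i/\theta_i$. Then $e^\Gamma/W$
is the final value of a nonnegative $\QQ$-supermartingale started at $1$.
Hence $\log W\ge\Gamma-5$ with probability at least $0.99$.

To bound $\Gamma$, regard each $g_e$ as a function of the occupation time
$\theta$ of its row. Fix $\theta>0$ and drop the index $e$. Then $N$ is
Poisson with mean $\mu$, independently over edges. Write $\xi=N-\mu$. We
construct a function $A$ of $N$ such that
\begin{equation}\label{eq:A}
\begin{gathered}
g\ge A-C\eps^2\frac{\mu\xi^2}{(\mu+\eps)^2},\qquad \E A\ge c\eps\chi,\\
\mathrm{Var}\,A\le C\eps^2\bl\chi,\qquad
\E(A-\E A)^4\le C\eps^4(\bl^3\chi+\bl^2\chi^2).
\end{gathered}
\end{equation}

\emph{Case $r\le r_0$.} Here $\chi$ is within a factor $2$ of
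$(\mu-u)^2/(u+\eps)$. Let $z^\circ=\eps(\mu-u+\xi)/(u+\eps)$ be the
untruncated value of $z$. Since $z\ge-\eps$ and
$0\le z^\circ-z\le(z^\circ)^2$,
\[
g=(\mu-u)z-\frac{\mu z^2}{1+z}\ge(\mu-u)z^\circ-3\mu(z^\circ)^2 .
\]
Moreover,
\[
3\mu(z^\circ)^2\le6\eps^2r_0\frac{(\mu-u)^2}{u+\eps}
+6\eps^2r_0^2\frac{\mu\xi^2}{(\mu+\eps)^2},
\]
and $6\eps r_0\le1/2$. Take $A=\eps[(\mu-u)^2/2+(\mu-u)\xi]/(u+\eps)$. The
moment bounds follow from $\E\xi^2=\mu$, $\E\xi^4=\mu+3\mu^2$ and
$\max(\mu,|\mu-u|)\le r_0(u+\eps)$.

\emph{Case $r>r_0$.} Let $\omega=\min\{\mu/(u+\eps),\bl\}$, so that
$\mu\omega/4\le\chi\le\mu\omega$. If $z<0$, then
$g\ge-2\eps\mu u/(u+\eps)\ge-2\eps\mu\omega/r_0$. If $z\ge0$, then
$g\ge\mu z/4$. On the event $F=\{N\ge\mu/2\}$ we have $N-u\ge(1\vee\mu)/4$.
Since $\eps\omega\le1\wedge\mu$, it follows that
$\mu z\ge\eps\omega(1\vee\mu)/4$ on $F$. Thus
\[
g\ge A:=\eps\omega\big[(1\vee\mu)\one_F/16-2\mu/r_0\big].
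\]
The Paley--Zygmund inequality gives $(1\vee\mu)\QQ(F)\ge\mu/8$, so
$\E A\ge\eps\omega\mu/256$. Since $\QQ(F)\le\mu$ and $\QQ(F^c)\le e^{-\mu/8}$,
the $p$th central moment of $A$ is at most $C(\eps\omega)^p\mu$ for $p=2,4$.
This proves \eqref{eq:A}.

Let $A_i$ and $\chi_i$ be the sums over the edges leaving $i$. By
independence they satisfy the moment bounds in \eqref{eq:A}. Use the second
moment when $\chi_i\le\bl$ and the fourth otherwise. For a small enough $c$,
\[
\E(c\eps\chi_i-A_i)^+\le C\eps\bl\min\{(\chi_i/\bl)^{1/2},\ \bl/\chi_i\}.
\]
The function $\chi_i(\theta)/\theta$ is deterministic and nondecreasing. So
the right side has integral at most $C\eps\bl$ against $d\theta/\theta$ over
all of $(0,\infty)$, and in particular over whatever range the trajectory
uses. Summing over $i$ and applying Lemma~\ref{lem:noise} of the Appendix,
we obtain $\E(c\eps H-\Gamma)^+\le C(\eps m\bl+\eps^2m^2)$. Markov's
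inequality finishes the proof.
\end{proof}

\section{Examples}
\subsection{A Slow Start}
Let $m=2$, $P_{11}=Q_{11}=1-\eta$, $P_{21}=1/2$ and $Q_{21}=\eta^2$. Both
chains are ergodic, $r_{\max}\le2$, and $D_M(Q\|P)\to\log2$ as $\eta\to0$.
Started at state $1$, the two laws agree until the first exit. Any test
stops before that exit with probability at most $\alpha$, so
$T(Q)\ge c/\eta$. Thus no test satisfies \eqref{eq:FJS} with a universal
constant, which is why we use $T(Q)$ as the benchmark.

\subsection{Many States}
Fix $\alpha$ and take the chains in the proof of Theorem~\ref{thm:lower},
for which $D$ has order $\eta^2$. The regret argument of \cite{FJS} yields
$O(m^2\eta^{-2}\log(m/\eta))$ samples. Theorem~\ref{thm:main} yields
$O(\eta^{-2}(m\sqrt{\ell(1/\eta)}+\ell(1/\eta)))$, which is $O(m)$ for
$\eta=1/2$. The test of \cite{Sethi} cannot stop until
$\hat\Lambda_t\ge m(m-1)$. Here $\hat\Lambda_t\le t\log m$, so that test
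needs at least $m(m-1)/\log m$ samples on every trajectory.

\section{Future Work}
We do not know whether $\Delta$ can be deleted from Theorem~\ref{thm:main}
in the remaining range of Remark~\ref{rem:tight}. Our constants are large
and we have not evaluated the test numerically, so a practical version needs
further work. It would also be useful to find the optimal factor for each
particular null, such as a sparse one, and for composite nulls.

\appendices
\section{Auxiliary Results}
\subsection{Standard Inequalities}
Ville's inequality states that a nonnegative supermartingale started at $1$
ever reaches $e^y$ with probability at most $e^{-y}$. For a stopping time
$\sigma$, change of measure gives
\begin{equation}\label{eq:com}
\QQ(\sigma<\infty,\ \Lambda_\sigma\le y)\le e^y\,\PP(\sigma<\infty).
\end{equation}
Let $Y$ be a martingale started at $0$ with predictable variation
$\langle Y\rangle\le CLA$, where $A$ is adapted, continuous and
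nondecreasing from $0$. Doob's inequality, applied up to the times when $A$
reaches $2I,4I,\ldots$, gives for each fixed $c$
\begin{equation}\label{eq:doob}
\Pr(\exists t:\ A_t\ge I,\ |Y_t|\ge cA_t)\le CL/I .
\end{equation}

\begin{lemma}\label{lem:tools}
(a) Let $\kappa_1,\ldots,\kappa_m$ be integer random variables with
$\E2^{|\kappa_i|/2}\le C$, and let $y\ge1$. With probability at least
$1-e^{-y}$, the vector $\kappa$ lies in a fixed set of at most $(Cy)^m$
vectors.

(b) For a unit-rate Poisson process $\Pi$ and $v\ge1$, let
$Z(\Pi,v)=\sup_{u\ge0}[\kl(\Pi(u),u)-|\log\frac{1+u}v|]$. Then
$\E e^{Z(\Pi,v)/4}\le C$.
\end{lemma}

\begin{proof}
(a) By convexity $\E2^{\sum_i|\kappa_i|/(2m)}\le C$. So
$\sum_i|\kappa_i|\le Cmy$ with the stated probability, and this ball
contains at most $(Cy)^m$ integer points.

(b) We claim that on $[0,1]$, and on each $[a,2a]$, the supremum of
$\kl(\Pi(u),u)$ exceeds $x$ with probability at most $Ce^{-x/2}$. On $[0,1]$
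it exceeds $1+x$ only if, for some $k$, the $k$th jump precedes
$\min\{1,ke^{-1-x/k}\}$. This has probability at most
$\sum_k\min\{1/k!,e^{-x}\}$. On $[a,2a]$, exceeding $x$ forces
$\Pi(u)\log q-u(q-1)\ge x/2$ for one of the at most two roots $q>0$ of
$\kl(q,1)=x/(2a)$, and Ville's inequality applies. Summing over dyadic
intervals, whose penalties grow linearly with their distance from the one
containing $v$, gives $\Pr(Z>x)\le Ce^{-x/2}$.
\end{proof}

\subsection{Occupation Times Without Mixing}
Here the trajectory is continued past the end of the stage. Let $G_i(x)$ be
the mean of $\theta_i(x)$ for the chain started at $i$. Put
\[
O_i(x)=\{j:f_j\le f_i-x\},\qquad M_i(x)=\sum_{j\in O_i(x)}\mu_{ij}(f_i+x),
\]
with $O_i(x)=\emptyset$ if $f_i=\infty$.

\begin{lemma}\label{lem:occ}
For any chain $Q$ and all $x,y>0$:
(a) $G_i(2x)\le2G_i(x)$, and each of the events $\theta_i(x)>yG_i(x)$ and
$\theta_i(x)<G_i(x)/y$ has $\QQ_i$-probability at most $1/y$;
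(b) $\QQ(M_i(x)>y)\le1/y$.
\end{lemma}

\begin{proof}
(a) The first claim follows from the strong Markov property and the second
from Markov's inequality. Let $p=\QQ_i(\theta_i(x)<v)$. Restarting whenever
$\theta_i$ reaches a multiple of $v$ gives
$\QQ_i(\theta_i(x)\ge kv)\le(1-p)^k$. Hence $G_i(x)\le v/p$, which is the
third claim.

(b) Let $p_j=\QQ_j(f_i\ge x)$ and $p_*=\min_{j\in O_i(x)}p_j$, with
$\min\emptyset=\infty$. If $p_*\le\eta$, the first visit to
$\{j\ne i:p_j\le\eta\}$ precedes $f_i$ by at least $x$. So
$\QQ(p_*\le\eta)\le\eta$.

Now condition on the past at $f_i$. Excursions from $i$ that start in
$O_i(x)$ and last at least $x$ occur at rate at least
$p_*\sum_{j\in O_i(x)}Q_{ij}$ per unit of $\theta_i$. Once one begins,
$\theta_i$ does not increase again before $f_i+x$. Hence
$\QQ(M_i(x)>y)\le\E e^{-yp_*}\le1/y$.
\end{proof}

The next lemma is the reason for the queue. Its bound does not grow with $n$.

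\begin{lemma}\label{lem:noise}
For any $Q$, with $\xi_e=N_e-\mu_e$,
\[
\E_\QQ\sum_{e=(i,j)}\int_{s_i\wedge n}^n\frac{\xi_e^2\,d\mu_e}{(\mu_e+\eps)^2}\le Cm^2 .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:scales}
\E\sum_{i,j}\int_{s_i\wedge n}^n\frac{d\mu_{ij}}{\mu_{ij}+\eps}\le Cm^2 .
\end{equation}
The sum $\sum_{i,j}\mu_{ij}(f_j\wedge n)$ compensates the number of first
visits, so its mean is at most $m$. The times before $f_j$ therefore
contribute at most $m/\eps\le Cm^2$.

For the other times, let $x_l=2^{-l}n$. Put $Y_i=0$ if $f_i=\infty$, and
otherwise
\[
Y_i=\sup_{l\ge0}\Big[\log\frac{\theta_i(f_i+n)}{\theta_i(f_i+x_l)}
+\log(1+M_i(x_l))-2l\Big].
\]
By Lemma~\ref{lem:occ}, the bracket is at most $-l$ plus three variables
whose upper tails are bounded by $2e^{-y}$. A union bound over $l$ gives
$\E Y_i\le C$.

Consider a pair with $s_i\le n$ and $f_j\le n$. Let
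$a=\max\{\delta,|s_i-f_j|\}$ and choose $l=l_{ij}\ge1$ with
$x_l\le a/2<2x_l$. The times after $f_i+x_l$ contribute at most $Y_i+2l$.
What remains is the interval from $s_i\vee f_j$ to $f_i+x_l$. Suppose it is
nonempty. If $f_j\ge f_i$, we would have $(s_i\vee f_j)-f_i\ge a$, which is
impossible. So $f_j<f_i$, $a=s_i-f_j$, and
\[
f_i-f_j=a-(s_i-f_i)\ge a-x_l\ge x_l .
\]
That is, $j\in O_i(x_l)$. Since $\log(1+z)\le\log K+z/K$ for $K\ge1$, this
interval contributes at most
\[
\log\Big(1+\frac{\mu_{ij}(f_i+x_l)}\eps\Big)
\le\log\big(2^l(1+M_i(x_l))\big)
+\frac{2^{-l}}{\eps}\cdot\frac{\mu_{ij}(f_i+x_l)}{1+M_i(x_l)} .
\]
For fixed $i$, the last terms sum over $j$ to at most
$\sum_{l\ge1}2^{-l}/\eps=1/\eps$. The total is thus at most
$m/\eps+\sum_{i,j}(2Y_i+5l_{ij})$. The release times are $\delta$-separated
and $n=32m\delta$, so for each $j$ we have
$\sum_il_{ij}\le C\sum_{k\le m}\log(Cm/k)\le Cm$. This proves
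\eqref{eq:scales}.

Next, the process
\[
\frac{\xi_e^2}{\mu_e+\eps}-\int\frac{d\mu_e}{\mu_e+\eps}
+\int\frac{\xi_e^2\,d\mu_e}{(\mu_e+\eps)^2}
\]
is a martingale. Let $F_i(\theta)$ be $\sum_j\xi_{ij}^2/(\mu_{ij}+\eps)$
evaluated at occupation time $\theta$. By optional stopping and
\eqref{eq:scales}, it remains to show that
$\E[F_i(\theta_i(s_i));f_i<\infty]\le Cm$.

Condition on the past at $f_i$. This fixes $G=G_i(s_i-f_i)$ and reveals
nothing about the Poisson processes of row $i$. On $[v,2v]$, $F_i$ is
bounded by the submartingale $\sum_j\xi_{ij}^2/(Q_{ij}v+\eps)$. At $2v$ this
has mean at most $2m$ and variance at most $m(8+1/\eps)$. Doob's inequality
and \eqref{eq:eps} give $\E\sup_{[v,2v]}F_i^2\le Cm^2$. By
Lemma~\ref{lem:occ}(a), $\theta_i(s_i)\in[2^lG,2^{l+1}G]$ has probability at
most $C2^{-|l|}$. Apply Cauchy--Schwarz and sum over $l\in\mathbb Z$.
\end{proof}

\section{Type-1 Error: Proof of Lemma~\ref{lem:null}}
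\subsection{The Boundary}
In this part time is discrete. Let $N_i$ count the visits to $i$ before time
$t$, let $\hat q_{ij}=N_{ij}/N_i$, and let $K_i(t)=\lceil\log_2(1+N_i)\rceil$.

\emph{A mixture for each scale vector.} Fix $K\in\mathbb Z_{\ge0}^m$. For an
integer array $(a_{ij})$, let
$\tilde q_{ij}=(\sqrt{P_{ij}}+a_{ij}2^{-K_i/2})^2$. Normalize the rows,
replacing a zero row by that of $P$. Mix the resulting likelihood ratios
with probability weights proportional to $\prod_{i,j}(1+a_{ij}^2)^{-1}$. This
gives a nonnegative $\PP$-supermartingale $Z^K$ started at $1$.

Suppose $K(t)=K$. Take $a_{ij}=0$ in unvisited rows. In the other rows
$N_i\le2^{K_i}\le2N_i$, and we choose $a_{ij}$ so that
$0\le\sqrt{P_{ij}}+a_{ij}2^{-K_i/2}-\sqrt{\hat q_{ij}}<2^{-K_i/2}$. By
$\log x\le x-1$, the log-likelihood of this matrix falls short of the
maximum by at most $\sum_{i,j}\kl(N_{ij},N_i\tilde q_{ij})$. This sum is at
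most $2m^2$, because $\kl(N,(\sqrt N+x)^2)\le2x^2$ for $x\ge0$. Since
$\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le D(q\|p)$, we also have
$\sum a_{ij}^2\le2m^2+4\hat\Lambda_t$. By concavity of the logarithm,
\begin{equation}\label{eq:mix}
\log Z_t^K\ge\hat\Lambda_t-m^2\log\big(C(1+\hat\Lambda_t/m^2)\big).
\end{equation}

\emph{Few scale vectors are likely.} Let $\sigma_{ik}$ be the time of the
$2^k$th visit to $i$, for $k\ge0$. For every $t\ge1$, $K(t)=K(\sigma_{ik}+1)$
for some $i$ and some $k$ with $2^k\le t$. Condition on
$\sigma_{ik}<\infty$. The path up to $\sigma_{ik}$ then consists of
independent pieces: an initial segment and $2^k-1$ excursions from $i$. So
for $j\ne i$, $N_j$ is a sum of $J$ i.i.d.\ geometric variables $E\ge1$ with
some mean $1/p$. Here $J$, the number of pieces that visit $j$, is a sum of
independent Bernoulli variables and is independent of the summands.

Let $g=(1+\E J)/p$. Then $\E N_j\le g$. Also $\Pr(E\le x)\le px$ gives
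$\E(pE)^{-1/2}\le2$. By convexity,
\[
\E\big[(g/N_j)^{1/2};N_j\ge1\big]\le2\,\E\big[((1+\E J)/J)^{1/2};J\ge1\big]\le C,
\]
where the last step uses $\Pr(J<\E J/2)\le4/\E J$. Thus
Lemma~\ref{lem:tools}(a) applies to
$\kappa_j=(K_j-\lceil\log_2g\rceil)\one\{N_j\ge1\}$. Recording which $N_j$
vanish costs a further factor $2^m$.

Put $y_k=L+\log(Cm(k+2)\log^2(k+2))$. Except with probability $e^{-y_k}$,
either $\sigma_{ik}=\infty$ or $K(\sigma_{ik}+1)$ lies in a fixed set of at
most $(Cy_k)^m$ vectors. By Ville's inequality, except with probability
$e^{-y_k}$, every $K$ in that set has
$\sup_t\log Z^K_t\le y_k+m\log(Cy_k)$. These probabilities sum over $i,k$ to
at most $\alpha/2$.

If $2^k\le t$, then $y_k\le y+\log(Cmy^2)$ with $y=L+\ell(t)$. So outside the
exceptional events, \eqref{eq:mix} gives for all $t$
\[
\hat\Lambda_t\le y+Cm^2\log(2+y/m^2)+m^2\log\big(C(1+\hat\Lambda_t/m^2)\big).
\]
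This implies $\hat\Lambda_t\le C(y+m^2)$. Substituting that bound on the
right gives $\hat\Lambda_t<\beta(t)$ for large $C_1$. \qed

\subsection{One Stage}
$W$ is a likelihood ratio, so $\PP(\log W\ge b)\le e^{-b}$.

Consider the two terms of $S$ for one edge, and replace each by its supremum
over all values of $u_e$. These suprema depend only on $\Pi_e$. The first
exceeds $x$ only if, for some $k$, the $k$th jump of $\Pi_e$ precedes
$(\eps k/6)e^{-x/k}$. This has probability at most
$\sum_k(\eps k/6)^ke^{-x}/k!\le\eps e^{-x}$, so its exponential moment of
order $1/2$ is at most $1+\eps$. The same moment of the second is
$\exp\int_0^\eps(\sqrt{\eps/u}-1)\,du=e^\eps$. Cauchy--Schwarz and
independence over edges give $\E e^{S/4}\le e^{\eps m^2}$. So $S$ causes
rejection with probability at most $e^{-b}$.

Under $\PP$, $U$ compensates the number of first visits, which is at most
$m$. Hence $\E e^{(1-1/e)U}\le e^m$ and $\PP(U\ge2(m+b))\le e^{-b}$.

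Compute $G_i$ under $P$. Let
$\kappa_i=\lceil\log_2(\theta_i(f_i+n)/G_i(n))\rceil$ if $f_i\le n$, and
$\kappa_i=0$ otherwise. By Lemmas~\ref{lem:occ}(a) and~\ref{lem:tools}(a),
$\kappa$ lies in a fixed set of $(Cb)^m$ vectors, except with probability
$e^{-b}$. Fix a vector $\kappa$ in that set. For a channel $\gamma$ of state
$i$, put $v_\gamma=1+2^{\kappa_i}G_i(n)\sum_{e\in\gamma}P_e$.

We may generate the trajectory by drawing a fresh Poisson process
$\Pi_\gamma$ when $\gamma$ opens, so that $N_\gamma=\Pi_\gamma(u_\gamma)$. The
number $v_\gamma$ is known before that draw. Conditioning in the order of
opening and using Lemma~\ref{lem:tools}(b) gives
\[
\E\exp\Big(\frac14\sum_\gamma Z(\Pi_\gamma,v_\gamma)\Big)\le C^{4m\sqrt b}.
\]
Since $m\log(Cb)\le CI_0$, a union bound shows that, except with probability
$e^{-b}$, $\sum_\gamma Z(\Pi_\gamma,v_\gamma)\le CI_0$ for every vector in
the set.

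For the realized $\kappa$ we have
$1+u_\gamma\le v_\gamma\le2(1+u_\gamma)(1+u'_\gamma)$, where $u'_\gamma$ is
the value of $\sum_{e\in\gamma}u_e$ when $\gamma$ opens. Also
$\sum_\gamma u'_\gamma\le U$. Therefore
\[
V\le2U+4m\sqrt b+\sum_\gamma Z(\Pi_\gamma,v_\gamma)<C_2I_0
\]
for large $C_2$, except with probability $3e^{-b}$. \qed

\section{Power: Proof of Lemma~\ref{lem:power}}
For a null rate $p$ and an alternative rate $q$, define
\[
r=q/p,\qquad w=\min\{L,1+\log^+r\},\qquad d=(\sqrt q-\sqrt p)^2w .
\]
Then $d\le p+qw$ and $p\le2d+2q$. We use this notation for edges, and for
channels with their total rates. The \emph{information} of an edge or
channel leaving $i$, over a set of times, is its value of $d$ multiplied by
the time spent in $i$.

Call $e$ \emph{large} if $r_e\ge(6/\eps)^2$. Let $\bl$ be the maximum of
$r_0$ and the values $w_e$ of the edges that are not large. Then
$\bl\le1/\eps$ and $\bl\le C\lambda$.

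Write $T=T(Q)$. Let $R=\lceil C_*\rho(b)\rceil$, where the large constant
$C_*$ is chosen last. No constant $c,C$ below depends on $C_*$. Put
$C_3=32C_*$. Split $[0,n]$ into $R$ blocks, each of length $h=n/R\ge16T$.

\subsection{Many Blocks Carry Information}
Call a block \emph{rich} if the total information of all edges in it is at
least $c_0L$. We claim that, for a small universal $c_0$, each block is rich
with probability at least $3/8$ given the past.

Restart the clock at the beginning of the block, and let $\zeta$ be the time
at which the information reaches $c_0L$. The log-likelihood ratio is
$\sum_e(N_e\log r_e-\mu_e+u_e)$. Edges with $\log r>L$ have $q\le Cd/L$, so
the probability that one is traversed by time $\zeta$ is at most $Cc_0$.
Until then their terms are nonpositive. All other edges satisfy
$q\log r-q+p\le Cd$ and $q\log^2r\le CLd$. Up to time $\zeta$, their terms
have total drift at most $Cc_0L$ and martingale variance at most $Cc_0L^2$.
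So for small $c_0$, the log-likelihood ratio stays below $L/4$ until $\zeta$
with probability at least $0.98$.

Run a level-$\alpha$ test of cost at most $2T$, and let $\sigma$ be the
continuous time at which it stops. Then $\QQ(\sigma\le h)\ge7/8$. By
\eqref{eq:com}, $\QQ(\sigma\le h\wedge\zeta)\le0.02+e^{-3L/4}<1/2$. Hence
$\QQ(\zeta\le h)\ge3/8$, as claimed. Since $R\ge C_*$, at least $R/4$ blocks
are rich with probability at least $0.99$.

\subsection{Where the Information Lies}
The \emph{busy set} $\bigcup_i[f_i,s_i)$ has length at most $m\delta=n/32$.
Extend the grid of blocks to the whole line, and call a block \emph{calm} if
neither of its neighbors is contained in the busy set. At most $R/16$ blocks
are not calm. So with probability at least $0.99$, at least $R/8$ blocks are
both rich and calm. Define:
\begin{itemize}
\item $J_1$, the information of the large edges in $[0,n]$;
\item $J_2$, the information of the other edges $(i,j)$ in $[s_i\wedge n,n]$;
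\item $J_3$, the information of the channels while they are open;
\item $J_4$, the information of the non-large edges $(i,j)$ before $f_j\wedge n$.
\end{itemize}
We have $J_4\le U+\bl\sum_{i,j}\mu_{ij}(f_j\wedge n)$, and the last sum has
mean at most $m$.

In a calm block, the information not counted by $J_1$, $J_2$ or $J_4$ comes
from non-large edges $(i,j)$ at times $t$ with $f_i\le t<s_i$ and $f_j\le t$.
The component of the busy set containing $t$ has length at most $3h$. It
contains $[f_i,s_i)$, and it also contains $[f_j,s_j)$ if $f_j\ge f_i$.
Therefore $f_j>f_i-3h$ implies $|s_i-s_j|\le6h$, and then
\[
|k_i-k_j|\le6h/\delta=192m/R\le\sqrt b,
\]
because $R\ge C_*m\sqrt b/L\ge C_*m/\sqrt b$.

It follows that each such edge is either an open single-edge channel or part
of the pooled channel $\gamma$ of $i$, and that $\gamma$ leads only into
$O_i(3h)$. The non-large edges of $\gamma$ satisfy
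$\sum d_e\le p_\gamma+\bl q_\gamma\le2d_\gamma+2\bl q_\gamma$. So the
information from row $i$ that $2J_3$ fails to cover is at most
$2\bl M_i(3h)$, and it lies in at most four blocks. Truncating each rich calm
block at $c_0L$ and summing gives
\[
c_0LR/8\le J_1+J_2+2J_3+J_4+4\sum_i\min\{L,2\bl M_i(3h)\}.
\]
By Lemma~\ref{lem:occ}(b), the last sum has mean at most $C\Delta$. Also
$m\bl\le C\Delta$. So for large $C_*$, with probability at least $0.98$,
\begin{equation}\label{eq:cases}
\max\{J_1,J_2,J_3,U\}\ge I:=c\,C_*(I_0+\Delta).
\end{equation}

\subsection{Each Case Leads to Rejection}
We use \eqref{eq:doob} three times. Each use fails with probability at most
$CL/I\le0.01$.

\emph{Case $U\ge I$ or $J_3\ge I$.} For each channel, let $a$ be
$\frac12\log r$ clipped to $[-1,L]$. Then
\[
qa-p(e^a-1)\ge a(q-pe^a)\ge cd,\qquad qa^2\le CLd,
\]
as is seen by treating $r<e^{-2}$, $e^{-2}\le r\le e^2$ and $r>e^2$
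separately. Moreover $\kl(N,u)\ge aN-(e^a-1)u$. The sum of these lower bounds
over the channels has drift at least $cJ_3$ and predictable variation at
most $CLJ_3$. By \eqref{eq:doob}, it is at least $cI$ if $J_3\ge I$. Also
$V\ge U$. In either case $V\ge cI\ge C_2I_0$.

\emph{Case $J_1\ge I$.} For a large edge, put $w'_e=\max\{4,w_e/4\}$. Then
$w'_e\le\min\{4L,\log(\eps r_e/6)\}$. Since $N\log(N/\mu)\ge-\mu$,
\[
S\ge\sum_{e\text{ large}}\big(w'_eN_e(n)-\mu_e(n)\big).
\]
Let $A=\sum_{e\text{ large}}w'_e\mu_e(n)$, so that $A\ge J_1/4$. By
\eqref{eq:doob}, $S\ge A/2-A/4\ge I/16$. This exceeds $4(\eps m^2+b)$ by
\eqref{eq:eps}.

\emph{Case $J_2\ge I$.} For a non-large edge at occupation time $\theta$,
put $v=u\vee\mu$. We claim that
\begin{equation}\label{eq:split}
\theta d\le C\big[\chi+\mu\min\{L,\log^+(\eps/u)\}+v\one\{v\le\eps\}\big].
\end{equation}
If $r\le r_0$, then $\theta d\le C(\mu-u)^2/v$. This is always at most $Cv$,
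and it is at most $C\chi$ when $v>\eps$. If $r>r_0$, then
$\theta d\le\mu w$ and
\[
w\le\min\Big\{\bl,\ 1+\log^+\frac{\mu}{u\vee\eps}\Big\}+\min\{L,\log^+(\eps/u)\}.
\]
The first minimum equals $1$ if $\mu\le\eps$. Otherwise it is at most
$2\min\{\bl,\mu/(u+\eps)\}\le8\chi/\mu$. This proves \eqref{eq:split}.

Integrating \eqref{eq:split} against $d\theta/\theta$ and summing over edges
gives
\[
J_2\le C(H+A'+\eps m^2),\qquad
A'=\sum_e\int_0^n\min\{L,\log^+(\eps/u_e)\}\,d\mu_e .
\]
For large $C_*$, it follows that $A'\ge cI$ or $H\ge cI$. If $A'\ge cI$, then
\eqref{eq:doob} gives $S\ge A'/2\ge4(\eps m^2+b)$. If $H\ge cI$, then on the
event of Lemma~\ref{lem:est}, \eqref{eq:eps} and $m\bl\le C\Delta$ give
\[
\log W\ge\eps\big[cI-C(m\bl+\eps m^2+1/\eps)\big]\ge b .
\]

Thus every case of \eqref{eq:cases} leads to rejection. The exceptional
events have total probability at most $0.07<1/4$. \qed

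\begin{thebibliography}{99}
\bibitem{FJS} G.~Fields, T.~Javidi, and S.~Shekhar, ``Sequential one-sided
hypothesis testing of Markov chains,'' arXiv:2501.13187, 2025.
\bibitem{Wald} A.~Wald, ``Sequential tests of statistical hypotheses,''
\emph{Ann. Math. Statist.}, vol.~16, 1945.
\bibitem{Sethi} A.~Sethi, K.~S. Sagar, S.~Agrawal, D.~Basu, and P.~N.
Karthik, ``Asymptotically optimal sequential testing with Markovian data,''
arXiv:2602.17587, 2026.
\bibitem{Farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample
size in certain one sided tests,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``The expected sample size of some
tests of power one,'' \emph{Ann. Statist.}, vol.~2, 1974.
\bibitem{ARR} S.~Agrawal, A.~Ram, and A.~Ramdas, ``On stopping times of
power-one sequential tests: Tight lower and upper bounds,'' arXiv:2504.19952.
\bibitem{Paninski} L.~Paninski, ``A coincidence-based test for uniformity
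given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory},
vol.~54, 2008.
\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price,
``Sample-optimal identity testing with high probability,'' in
\emph{Proc. ICALP}, 2018.
\bibitem{Fawzi} O.~Fawzi, N.~Flammarion, A.~Garivier, and A.~Oufkir,
``Sequential algorithms for testing identity and closeness of
distributions,'' arXiv:2205.06069.
\bibitem{BCW} G.~Blanc, C.~L. Canonne, and E.~Waingarten, ``Instance-optimal
uniformity testing and tracking,'' arXiv:2508.02637.
\bibitem{WK} G.~Wolfer and A.~Kontorovich, ``Minimax testing of identity to
a reference ergodic Markov chain,'' arXiv:1902.00080.
\bibitem{DDG} C.~Daskalakis, N.~Dikkala, and N.~Gravin, ``Testing symmetric
Markov chains from a single trajectory,'' arXiv:1704.06850.
\bibitem{CB} Y.~Cherapanamjeri and P.~L. Bartlett, ``Testing Markov chains
without hitting,'' arXiv:1902.01999.
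\bibitem{FW} S.~Fried and G.~Wolfer, ``Identity testing of reversible Markov
chains,'' arXiv:2105.06347.
\bibitem{vH} R.~van Handel, ``On the minimal penalty for Markov order
estimation,'' arXiv:0908.3666.
\bibitem{KK} E.~Kaufmann and W.~Koolen, ``Mixture martingales revisited with
applications to sequential tests and confidence intervals,''
arXiv:1811.11419.
\bibitem{GC} A.~Garivier and O.~Capp\'e, ``The KL-UCB algorithm for bounded
stochastic bandits and beyond,'' in \emph{Proc. COLT}, 2011.
\bibitem{Mou} G.~V. Moustakides, ``Extension of Wald's first lemma to Markov
processes,'' \emph{J. Appl. Probab.}, vol.~36, 1999.
\end{thebibliography}
\end{document}
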